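\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathcal R}

\begin{document}
\title{The cost of random clearing in a queueing/inventory model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the $M/G/1$ queueing/inventory model of Boxma, Essifi and Janssen, in which an idle server produces inventory, and inventory of size $x$ is cleared at rate $\omega(x)$. Each clearing costs $K$, inventory costs $h$ per unit per time unit, and waiting is free. For every service requirement distribution and every load below one, the long-run average cost of the best constant rate is between $\sqrt2$ and $6^{1/3}$ times that of an optimal policy. For the best linear rate the factor is between $2/\sqrt\pi$ and $C_1=18^{1/3}\Gamma(2/3)/\Gamma(1/3)\approx1.3247$. All four constants are sharp, and we find their counterparts for every rate $ax^p$, $p\ge0$. The single rate $\omega(x)=2hx/K$, which uses no information on the customers, already guarantees the factor $C_1$. No locally bounded rate that is chosen without such information can guarantee less than $1.3127$, or less than $C_1$ if $\omega(x)/x$ has a finite or infinite limit at zero.

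\medskip\noindent
Keywords: M/G/1 queue, inventory, stochastic clearing, level crossing, worst-case ratio, Airy function, Krein string.

\medskip\noindent
2020 Mathematics Subject Classification: 60K25, 90B05, 90B22, 60E15.
\end{abstract}

\maketitle

\section{Introduction}
This paper is about the queueing/inventory model of Boxma, Essifi and Janssen \cite{BEJ}. The server of an $M/G/1$ queue does not stop when the queue empties, but produces inventory from which later customers are served. When the inventory equals $x>0$, all of it is cleared with intensity $\omega(x)$. The steady-state distribution is obtained in \cite{BEJ} for constant $\omega$ and general service requirements. For $\omega(x)=ax$ it is studied when the service requirements have a rational transform, and worked out when they are exponential. The authors point out that their formulas could serve to choose the constant rate, or the slope $a$, so as to optimize some objective.

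We ask how good such a choice can be, and what could be gained by solving the model for other functions $\omega$. As objective we take the classical one for clearing systems \cite{Stidham}: a fixed cost $K$ per clearing plus a linear holding cost $h$, averaged over time. We compare the cost of a rate with the least cost $J^*$ of any clearing policy.

Further rates have been solved for exponential service requirements by Albrecher, Boxma, Essifi and Kuijstermans \cite{ABEK}. The companion insurance risk model, in which $\omega$ is a bankruptcy rate, is treated in \cite{AL}. Li and Palmowski \cite{LP} handle general $\omega$ for spectrally negative L\'evy processes by means of integral equations, and find Airy functions for Brownian motion with a linear rate. Closest to our question are \cite{BPPP,KPS,PSZ}, which compute the costs of threshold clearing and of other clearing rules, such as clearing at independent random times, in related production models. We are not aware of earlier bounds on the relative cost of a level-dependent rate in this model that hold for all service requirement distributions. Worst-case guarantees do exist for other inventory models; see \cite{LS} and, recently, \cite{Hu}. A linear rate keeps the expected clearing and holding costs in a fixed proportion, so it can be seen as a memoryless version of the cost-balancing rules of \cite{DGS,LS}.

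Our results, for the above objective and loads below one, are the following.

(i) For each $p\ge0$ we find the infimum $c_p$ and the supremum $C_p$, over all arrival rates and service requirement distributions, of the cost of the best rate $ax^p$ divided by $J^*$ (Theorem~\ref{thm:power}). For the two cases of \cite{BEJ} they are
\[
c_0=\sqrt2,\quad C_0=6^{1/3},\qquad
c_1=\frac2{\sqrt\pi},\quad C_1=\frac{18^{1/3}\,\Gamma(2/3)}{\Gamma(1/3)} .
\]
Thus the best linear rate always exceeds the optimal cost by at least $12.8\%$, and never by more than $32.5\%$.

(ii) The guarantee $C_1\approx1.3247$ needs no tuning. It is achieved by $\omega(x)=2hx/K$, whatever the arrival rate and the service requirement distribution (Theorem~\ref{thm:linear}).

(iii) No other locally bounded rate, if it is fixed without knowledge of these data, improves that guarantee by as much as one percent: its worst-case factor is at least $1.3127$, already for exponential service requirements. If $\omega(x)/x$ has a limit in $[0,\infty]$ as $x\downarrow0$, the factor is at least $C_1$, so in this class the linear rate is exactly optimal (Theorem~\ref{thm:lower}). We do not know whether a rate that oscillates near zero can do slightly better than $C_1$.

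Section~\ref{sec:model} describes the model and the costs. Section~\ref{sec:eq} expresses the cost in the distribution of the cleared amount. Power rates, the linear rate and general rates are analysed in Sections~\ref{sec:power}, \ref{sec:linear} and \ref{sec:general}, respectively. Two technical steps are carried out in the appendix.

\section{Model description}\label{sec:model}
\subsection{Queueing/inventory model}
A \emph{system} consists of a Poisson arrival stream with rate $\lambda>0$ and i.i.d.\ positive service requirements $B_1,B_2,\dots$, distributed as $B$, with $\rho:=\lambda\E B<1$. Nothing else is assumed about $B$. Write $\bar B(y)=\PP(B>y)$. The server works at unit speed at all times. Let $Y_t$ be $t$ minus the total requirement that has arrived in $[0,t]$.

The net inventory $X_t$ starts at $0$ and has the same increments as $Y_t$, except that it is reset to $0$ at clearing epochs. Its positive part $X_t^+$ is the inventory and its negative part is the workload. Clearing is possible only when $X_t>0$. A \emph{policy} is any non-anticipating, possibly randomized, choice of the clearing epochs. The \emph{threshold policy} $q$ clears whenever $X_t$ reaches $q>0$. A \emph{rate} is a measurable, locally bounded function $\omega:[0,\infty)\to[0,\infty)$; it defines the policy that clears with intensity $\omega(X_t)$ while $X_t>0$. We put $\Omega(x)=\int_0^x\omega(y)dy$.

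\subsection{Costs}
Fix $K,h>0$, and let $N_t$ be the number of clearings in $[0,t]$. The cost of a policy is
\[
J=\limsup_{t\to\infty}\frac1t\,\E\Big[KN_t+h\int_0^tX_s^+ds\Big].
\]
For a given system, $J(\omega)$ denotes the cost of the rate $\omega$, and $J^*$ the infimum of $J$ over all policies. The worst-case ratio of a rate is
\[
\RR(\omega)=\sup_{\text{systems}}\frac{J(\omega)}{J^*}.
\]
Measuring time and work in units of $\sqrt{K/h}$, and money in units of $K$, maps the class of systems onto itself and leaves cost ratios unchanged. We therefore take $K=h=1$ in all calculations. The rate $2hx/K$ then becomes $2x$.

For a random variable $Z\ge0$ we write $\|Z\|_r=(\E Z^r)^{1/r}$ and $S_Z(x)=\E(Z-x)^+$.

\section{Main equations}\label{sec:eq}
\subsection{The holding cost function}
Let $W$ be the renewal function of the defective density $\lambda\bar B$:
\begin{equation}\label{W}
W(x)=1+\lambda\int_0^x\bar B(y)W(x-y)dy,\qquad x\ge0 .
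\end{equation}
It is continuous and nondecreasing on $[0,\infty)$, and $(1-\rho)W$ is the distribution function of the steady-state workload $V$ of the ordinary $M/G/1$ queue \cite{Asm}. The measure $dW$ includes a unit atom at $0$. Like every renewal function, $W$ is subadditive: $W(x+y)\le W(x)+W(y)$. Define
\[
H(x)=\int_0^x(x-y)W(y)dy\quad(x\ge0),\qquad H(x)=0\quad(x<0).
\]
Integrating $W(y)\le W(x)\le W(y)+W(x-y)$ over $0<y<x$ gives
\begin{equation}\label{shape}
H'(x)\le xH''(x)\le2H'(x),\qquad x>0 .
\end{equation}
So $H'(x)/x$ is nondecreasing and $H'(x)/x^2$ is nonincreasing. Equivalently, $H(u^{1/2})$ is convex and $H(u^{1/3})$ is concave in $u$. By Jensen's inequality,
\begin{equation}\label{jensen}
H(\|Z\|_2)\le\E H(Z)=\int_0^\infty W(x)S_Z(x)dx\le H(\|Z\|_3).
\end{equation}

\subsection{Level crossings}
Consider a rate or a threshold policy. Let $\tau$ be the first clearing epoch, and suppose that $\E\tau<\infty$. Let $U=Y_\tau$ be the cleared amount. Put $T(x)=\PP(U>x)$ for $x\ge0$ and $T(x)=0$ for $x<0$.

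Let $g(x)$ be the expected number of upcrossings of $x$ before $\tau$. As the upward speed is one, $g$ is also the expected occupation density of a cycle, and $g/\E\tau$ is the steady-state density of $X$. Before $\tau$, the number of upcrossings of $x$ exceeds the number of downcrossings by $1_{\{0<x<U\}}$. Hence, for almost all real $x$,
\begin{equation}\label{cross}
g(x)=T(x)+\lambda\int_0^\infty\bar B(y)g(x+y)dy .
\end{equation}
These are the level crossing equations of \cite[Section 3.1]{BEJ}. The integral operator has norm $\rho<1$ on $L^1(\mathbb R)$, so iteration gives
\begin{equation}\label{g}
g(x)=\int_{[0,\infty)}T(x+y)\,dW(y),
\end{equation}
a decomposition of the kind known from vacation models \cite{KW}. We use this version of $g$. It satisfies $T\le g\le T/(1-\rho)$ on $[0,\infty)$. Under a rate $\omega$, moreover, $U$ has density
\begin{equation}\label{dens}
-T'(x)=\omega(x)g(x),\qquad x>0,
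\end{equation}
and therefore
\begin{equation}\label{crude}
e^{-\Omega(x)/(1-\rho)}\le T(x)\le e^{-\Omega(x)} .
\end{equation}
From \eqref{g} we get $\E\tau=\E U/(1-\rho)$ and $\int_0^\infty xg(x)dx=\int_0^\infty H'(x)T(x)dx=\E H(U)$. The renewal reward theorem now yields
\begin{equation}\label{cost}
J=(1-\rho)\,\frac{1+\E H(U)}{\E U}.
\end{equation}

\subsection{The optimal policy}
That a threshold is optimal is to be expected \cite{Stidham,CS}; we include the short verification. The generator of $Y$ maps $f$ to $f'(x)-\lambda\int_0^\infty\bar B(y)f'(x-y)dy$. By \eqref{W} it maps $f(x)=H(x)-jx$ to $x^+-(1-\rho)j$. For $j>0$ put $k(j)=-\min f<\infty$. Each clearing raises $f(X_t)$ by at most $k(j)$, and $f'$ is bounded on $(-\infty,t]$, where $X$ stays up to time $t$. Dynkin's formula therefore gives, for every policy,
\begin{equation}\label{verif}
\E\int_0^tX_s^+ds+k(j)(1+\E N_t)\ge(1-\rho)jt .
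\end{equation}
For $j=\min_{q>0}(1+H(q))/q$ we have $k(j)=1$. Together with \eqref{cost} for threshold policies, this shows that
\begin{equation}\label{opt}
J^*=(1-\rho)\min_{q>0}\frac{1+H(q)}q .
\end{equation}
If a rate has $\E\tau=\infty$, then $\E N_t/t\to0$, and \eqref{verif} with $j$ arbitrarily large gives $J(\omega)=\infty$. So \eqref{cost} applies to every rate with finite cost.

\section{Analysis for $\omega(\cdot)$ a power}\label{sec:power}
Let $\omega(x)=ax^p$ with $a>0$ and $p\ge0$. The expected time that a cycle spends above level $1$ is at most $1/a$. So Wald's identity gives $(1-\rho)\E(\tau\wedge t)=\E Y_{\tau\wedge t}\le1+1/a$, and $\E\tau<\infty$. We shall place the law of $U$ between two laws which, up to scale, do not depend on the system.

\subsection{A consequence of the insurance model}
By \eqref{cross}--\eqref{crude}, $g$ is bounded, positive and continuously differentiable on $[0,\infty)$, with
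\[
-g'(x)+\lambda\,\E[g(x+B)-g(x)]=\omega(x)g(x).
\]
This is also the equation for the survival probability of an insurer with deficit $x$ and bankruptcy rate $\omega$; see \cite{AL,BEJ}. Fix $x\ge0$ and $y>0$, and let $\sigma_y<\infty$ be the time at which $Y$ first reaches $y$. The process $g(x+y-Y_t)\exp(-\int_0^t\omega(x+y-Y_s)ds)$, stopped at $\sigma_y$, is a bounded martingale. Hence
\[
\frac{g(x+y)}{g(x)}=\E\exp\Big(-\int_0^{\sigma_y}\omega(x+y-Y_s)ds\Big),
\]
the probability of recovering from deficit $x+y$ to deficit $x$. It is nonincreasing in $x$, because $\omega$ is nondecreasing. Now \eqref{cross} and its integral over $(x,\infty)$ can be written as
\begin{align*}
\frac{T(x)}{g(x)}&=1-\lambda\int_0^\infty\bar B(y)\frac{g(x+y)}{g(x)}dy,\\
\frac{S_U(x)}{g(x)}&=\int_0^\infty\Big(1-\lambda\int_0^y\bar B(z)dz\Big)\frac{g(x+y)}{g(x)}dy .
\end{align*}
We conclude that, on $[0,\infty)$,
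\begin{equation}\label{mono}
g/T\ \text{ is nonincreasing},\qquad g/S_U\ \text{ is nondecreasing}.
\end{equation}

\subsection{Two extremal distributions}
By \eqref{dens} and \eqref{mono}, $-x^{-p-1}\log T(x)$ is nonincreasing. Choose $b$ such that the Weibull tail $T_0(x)=\exp(-bx^{p+1})$ has integral $\E U$. Then $T-T_0$ has integral zero, and is first nonpositive and then nonnegative. So $\int_0^\infty x(T-T_0)dx\ge0$, that is,
\begin{equation}\label{cp}
\|U\|_2\ge c_p\,\E U,\qquad
c_p:=\frac{\Gamma\big(1+\frac2{p+1}\big)^{1/2}}{\Gamma\big(1+\frac1{p+1}\big)} .
\end{equation}

For the other extreme put $\nu=1/(p+2)$. Let $A_p=(G_1G_{1-\nu})^\nu$, where $G_1$ and $G_{1-\nu}$ are independent standard gamma variables with the indicated shapes. Then $\E A_p^r=\Gamma(1+\nu r)\Gamma(1-\nu+\nu r)/\Gamma(1-\nu)$, and we define
\begin{equation}\label{Cp}
C_p:=\frac{\|A_p\|_3}{\E A_p}=\frac{\big(\Gamma(1+3\nu)\Gamma(1+2\nu)\Gamma(1-\nu)^2\big)^{1/3}}{\Gamma(1+\nu)} .
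\end{equation}
For all real $r\ge0$,
\[
\int_0^\infty x^{r+p}S_{A_p}(x)dx=\frac{\E A_p^{r+p+2}}{(r+p+1)(r+p+2)}=\nu^2\,\E A_p^r .
\]
By uniqueness of Mellin transforms, $A_p$ has density $\nu^{-2}x^pS_{A_p}(x)$. After rescaling, there is for every $b>0$ a multiple $A$ of $A_p$ with density
\begin{equation}\label{airy}
S_A''(x)=bx^pS_A(x).
\end{equation}
No other law on $[0,\infty)$ has this property. Indeed, for two such laws the functions $S$ have a constant Wronskian that vanishes at infinity, and both have slope $-1$ at zero.

Take the multiple $A$ with $\E A=\E U$, and let $w=S_U'S_A-S_US_A'$. Then $w(0)=w(\infty)=0$. By \eqref{dens} and \eqref{airy},
\[
w'=x^p\,(ag/S_U-b)\,S_US_A .
\]
By \eqref{mono}, $w'$ is first nonpositive and then nonnegative. Hence $w\le0$, so that $S_U/S_A$ is nonincreasing from its initial value $1$. Thus $S_U\le S_A$, and \eqref{jensen} gives
\begin{equation}\label{upper}
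\E H(U)\le\E H\Big(\frac{\E U}{\E A_p}A_p\Big)\le H(C_p\,\E U).
\end{equation}

\subsection{Bounds on the cost}
From \eqref{cost}, \eqref{jensen}, \eqref{cp} and \eqref{opt} we obtain, for every $a$,
\begin{equation}\label{lowcost}
J(ax^p)\ge(1-\rho)\,\frac{1+H(\|U\|_2)}{\|U\|_2}\cdot\frac{\|U\|_2}{\E U}\ge c_pJ^* .
\end{equation}
Next, realize $\tau$ as the time at which $a\int_0^tY_s^p1_{\{Y_s>0\}}ds$ exceeds an independent unit exponential variable. Then $\tau$ is monotone in $a$, and almost surely continuous at each fixed $a$. It tends to $\infty$ as $a\downarrow0$ and to $0$ as $a\to\infty$. So $\E U=(1-\rho)\E\tau$ takes every positive value. Let $q$ be the minimizer in \eqref{opt}, and choose $a$ with $\E U=q/C_p$. By \eqref{upper},
\begin{equation}\label{upcost}
J(ax^p)\le(1-\rho)\,C_p\,\frac{1+H(q)}q=C_pJ^* .
\end{equation}

\subsection{Light and heavy traffic}
First fix $B$ and let $\lambda\downarrow0$. Since $1\le W\le1/(1-\rho)$, we have $J^*\to\sqrt2$. Let $U_0$ have tail $e^{-\Omega}$, and choose $a$ such that $\E U_0^2=2$. By \eqref{crude} and \eqref{cost}, $J(ax^p)\to2/\E U_0=\sqrt2\,c_p$. So \eqref{lowcost} is sharp.

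For heavy traffic, let $\Sigma_\lambda$ be the system with arrival rate $\lambda$ and exponential service requirements with parameter $\lambda+1$. Here $W(x)=1+\lambda(1-e^{-x})$. For any rate with finite cost, \eqref{g} and \eqref{dens} become
\begin{equation}\label{mm1}
-T'(x)=\omega(x)\Big(T(x)+\lambda\int_0^\infty e^{-y}T(x+y)dy\Big).
\end{equation}
As $\lambda\to\infty$, $H(\lambda^{-1/3}z)\to z^3/6$ locally uniformly. Hence
\begin{equation}\label{heavyopt}
J^*\le(1-\rho)\lambda^{1/3}(j_0+o(1)),\qquad j_0:=\min_{z>0}\frac{1+z^3/6}z=\frac{3^{2/3}}2 .
\end{equation}
We formulate the limit for general rates, as it will be needed again.

\begin{lemma}\label{lem:heavy}
Let $\lambda_n\to\infty$ and $\varepsilon_n=\lambda_n^{-1/3}$. Let $\omega_n$ be rates such that, for some $p\ge0$, some $c\in[0,\infty]$ and all $z>0$,
\[
m_n(z):=\varepsilon_n^{-2}\,\Omega_n(\varepsilon_nz)\to cz^{p+1}/(p+1).
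\]
Suppose that the ratios $J(\omega_n)/J^*$ in the systems $\Sigma_{\lambda_n}$ converge to $\gamma<\infty$. Then $0<c<\infty$ and $\gamma\ge C_p$. If $p=1$, then $\gamma\ge C_1\frac{1+c}3(2/c)^{2/3}$.
\end{lemma}

\begin{proof}
In the $n$th system put $Z_n=U/\varepsilon_n$ and $H_n(z)=H(\varepsilon_nz)$. By \eqref{cost} and \eqref{heavyopt},
\[
1+\E H_n(Z_n)\le(\gamma j_0+o(1))\,\E Z_n .
\]
By \eqref{shape}, $H_n(z)\ge H_n(1)z^2$ for $z\ge1$. So $\E Z_n^2$ is bounded. Along a subsequence, $Z_n$ converges in law to some $Z$, with $\E Z_n\to\E Z$. Fatou's lemma gives
\begin{equation}\label{fatou}
1+\E Z^3/6\le\gamma j_0\,\E Z ,
\end{equation}
and in particular $\E Z>0$. Let $T_n$ be the tail of $Z_n$. Equation \eqref{mm1} reads
\[
1-T_n(z)=\int_0^z\Big(\varepsilon_n^2T_n(x)+\int_0^\infty e^{-\varepsilon_ny}T_n(x+y)dy\Big)dm_n(x).
\]
The tails $T_n$ converge in $L^1$, so the integrand converges uniformly to $S_Z(x)$, which is positive near zero. This excludes $c=\infty$. In the limit $\PP(Z\le z)=c\int_0^zx^pS_Z(x)dx$, which excludes $c=0$. Thus $Z$ satisfies \eqref{airy} with $b=c$, and is a multiple of $A_p$.

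The left side of \eqref{fatou} is at least $j_0\|Z\|_3=j_0C_p\,\E Z$, so $\gamma\ge C_p$. If $p=1$, then $\E Z^3/6=\int_0^\infty xS_Z(x)dx=1/c$ and $\E Z=(6/c)^{1/3}/C_1$. Substitution in \eqref{fatou} gives the last claim.
\end{proof}

Take $\omega_n(x)=a_nx^p$, with $a_n$ optimal in $\Sigma_{\lambda_n}$ up to a factor $1+1/n$ in cost. The hypotheses of the lemma hold along a subsequence, so \eqref{upcost} is sharp as well. We have proved the following.

\begin{theorem}\label{thm:power}
Let $K,h>0$ and $p\ge0$, and let $c_p$ and $C_p$ be given by \eqref{cp} and \eqref{Cp}. In every system,
\[
c_p\le\inf_{a>0}\frac{J(ax^p)}{J^*}\le C_p .
\]
Neither constant can be improved, even for exponential service requirements.
\end{theorem}

\begin{example}
To four decimals, the interval $[c_p,C_p]$ is $[1.4142,\,1.8171]$ for constant rates, $[1.1284,\,1.3247]$ for linear rates and $[1.0640,\,1.1799]$ for quadratic rates. Since $C_1<c_0$, the best linear rate is cheaper than every constant rate in every system.
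\end{example}

\begin{remark}
The choice $\E U=q/C_p$ also controls the workload. By \eqref{g}, the steady-state probability that the workload exceeds $x\ge0$ is $\E f_x(U)/\E U$, where $f_x(u)=\int_0^u\PP(V>x+y)dy$. This function is concave and nondecreasing, so the probability is at most $C_pf_x(q)/q$. Hence for \emph{any} threshold $q$ there is a rate $ax^p$ whose clearing frequency, mean inventory and workload tail probabilities are all at most $C_p$ times those of the threshold policy.
\end{remark}

\section{Analysis for $\omega(\cdot)$ linear}\label{sec:linear}
The slope used in \eqref{upcost} depends on the system. We now show that the fixed slope $a=2$ gives the same bound. As \eqref{dens} is a probability density, $\E H(U)=\int_0^\infty xg(x)dx=1/2$. So
\begin{equation}\label{lincost}
J(2x)=\frac{3(1-\rho)}{2\,\E U}.
\end{equation}
The optimal threshold $q$ satisfies $qH'(q)=1+H(q)$, and $J^*=(1-\rho)H'(q)$. Put $\theta=3/(2qH'(q))$. In view of \eqref{lincost}, we have to show that $C_1\E U\ge\theta q$.

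Let $Z=A_1/\|A_1\|_3$, so that $\E Z^3=1$ and $\E Z=1/C_1$. The first inequality in \eqref{upper} says that $\E H(yZ)\ge1/2$ for $y=C_1\E U$. Since $\E H(yZ)$ is strictly increasing in $y$, it is enough to prove $\E H(\theta qZ)\le1/2$. In terms of $\tilde H(t)=H(qt)/(qH'(q))$, this is
\begin{equation}\label{goal}
3\,\E\tilde H(\theta Z)\le\theta .
\end{equation}

We first bound $\tilde H$ by a function that depends on the system only through $\theta$. Note that $\tilde H'(1)=1$ and $3\tilde H(1)=3-2\theta$. Let
\[
D(t)=3\tilde H(t)-t\tilde H'(t).
\]
By the second inequality in \eqref{shape}, $D$ is nondecreasing. It is positive for $t>0$, because $H(x)\sim x^2/2$ and $H'(x)\sim x$ at zero. By the first inequality in \eqref{shape}, $\tilde H(t)\le t\tilde H'(t)/2$, and $\tilde H'(t)\le t$ for $t\le1$. So $D(t)\le t^2/2$ on $[0,1]$. As $D(1)=2(1-\theta)$, it follows that
\[
3/4\le\theta<1,\qquad d:=2\sqrt{1-\theta}\in(0,1].
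\]
With $D_0(t)=\min(t,d)^2/2$ we thus have $D\le D_0$ on $[0,1]$ and $D\ge D_0$ on $[1,\infty)$. Define $H_0$ by
\[
3H_0(t)=t^3+\frac{d^2}2\big(1-\varphi(t/d)\big),\qquad\varphi(v)=(1-3v^2+2v^3)1_{\{v\le1\}} .
\]
Then $3H_0-tH_0'=D_0$ and $H_0(1)=\tilde H(1)$. The function $(\tilde H-H_0)/t^3$ has derivative $(D_0-D)/t^4$, so it takes its maximum, zero, at $t=1$. Hence $\tilde H\le H_0$ everywhere, and
\[
3\,\E\tilde H(\theta Z)\le\theta^3+2(1-\theta)\big(1-\E\varphi(\theta Z/d)\big).
\]
The right side is at most $\theta$ precisely when
\begin{equation}\label{scalar}
\E\varphi(\theta Z/d)\ge\tfrac12(1-\theta)(2+\theta).
\end{equation}
This inequality involves only the parameter $\theta\in[3/4,1)$, and is proved in Subsection~\ref{app:scalar}. So \eqref{goal} holds and $\RR(2x)\le C_1$. The reverse inequality follows from Theorem~\ref{thm:power}. In the original units the result is as follows.

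\begin{theorem}\label{thm:linear}
Let $K,h>0$ and $\omega(x)=2hx/K$. In every system,
\[
J(\omega)\le\frac{18^{1/3}\,\Gamma(2/3)}{\Gamma(1/3)}\,J^*,
\]
and the constant is best possible: $\RR(\omega)=C_1$.
\end{theorem}

\section{Lower bound for general $\omega(\cdot)$}\label{sec:general}
Now let $\omega$ be an arbitrary rate, and suppose that
\begin{equation}\label{assume}
J(\omega)\le\gamma J^*\quad\text{in }\Sigma_\lambda\text{ for all }\lambda>0,
\end{equation}
with $\gamma<\infty$. If $\Omega(x)/x^2$ has a limit at zero, Lemma~\ref{lem:heavy} bounds $\gamma$ from below. In general the rescaled rates need not converge, and in any single system a steep rate can imitate the optimal threshold. We shall use an identity that links the systems $\Sigma_\lambda$ to each other, and then average over $\log\lambda$.

\subsection{An identity that does not involve $\omega$}
Let $T_\lambda$ be the tail of $U$ in $\Sigma_\lambda$. Define
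\begin{align*}
Q_\lambda(x)&=e^{\Omega(x)}T_\lambda(x),& R_\lambda(x)&=\int_x^\infty e^{-y}T_\lambda(y)dy,\\
s(x)&=\int_0^xe^{-y-\Omega(y)}dy,& m(x)&=\int_0^x\omega(y)e^{y+\Omega(y)}dy .
\end{align*}
Equation \eqref{mm1} turns into
\begin{equation}\label{string}
Q_\lambda'=-\lambda R_\lambda m',\qquad R_\lambda'=-Q_\lambda s',\qquad Q_\lambda(0)=1,\quad R_\lambda(\infty)=0 .
\end{equation}
Here $0<Q_\lambda\le1$, and $s$ and $m$ do not depend on $\lambda$. These are the equations of a Krein string \cite{KoW}, with the arrival rate as spectral parameter. The two facts that we need about them are familiar in that theory, but we derive them directly.

First, by \eqref{string}, the derivative of $\lambda R_\lambda Q_\mu-\mu R_\mu Q_\lambda$ is $(\mu-\lambda)Q_\lambda Q_\mu s'$. Hence
\begin{equation}\label{bilinear}
\int Q_\lambda Q_\mu\,ds=\frac{\lambda R_\lambda(0)-\mu R_\mu(0)}{\lambda-\mu},\qquad\lambda\ne\mu .
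\end{equation}
Second, for $0\le x\le x'$ the function $\lambda\mapsto Q_\lambda(x')/Q_\lambda(x)$ is the Laplace transform of a sub-probability measure on $[0,\infty)$; see Subsection~\ref{app:cm}. Therefore
\[
Q_\lambda(x)=\int_0^\infty\lambda e^{-\lambda t}F_t(s(x))\,dt,
\]
where $F_t(s)\in[0,1]$ is nondecreasing and right-continuous in $t$, and nonincreasing in $s$. We set $F_t(s)=0$ for $s\ge s(\infty)$, and note that $s(\infty)\le1$. Put
\[
L(t)=\int_0^\infty F_t(s)ds,\qquad M(t)=\frac12\int_0^\infty s^2F_t(s)ds .
\]
Both functions are nondecreasing and at most $1$. With the notation $\hat f(\lambda)=\int_0^\infty\lambda e^{-\lambda t}f(t)dt$, we have $\hat L(\lambda)=\int Q_\lambda ds=R_\lambda(0)$. It follows that
\begin{equation}\label{kernel}
\int_0^\infty F_t(s)F_{t'}(s)ds=L(t)+L(t')-L(t+t'),\qquad t,t'>0 .
\end{equation}
Indeed, both sides are bounded and right-continuous, and integrating them against $\lambda\mu e^{-\lambda t-\mu t'}$ gives the two sides of \eqref{bilinear}.

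\subsection{The cost constraint}
Fix $b>b_1>\gamma j_0$. By \eqref{cost}, \eqref{heavyopt} and \eqref{assume}, and since $T_\lambda dx=e^xQ_\lambda ds$, we have for large $\lambda$
\[
1+\int\big(H'(x)-b_1\lambda^{1/3}\big)e^xQ_\lambda(x)\,ds(x)\le0 .
\]
Here $H'(x)\ge\lambda\int_0^x(1-e^{-y})dy\ge\lambda(1-e^{-x})^2/2\ge\lambda s(x)^2/2$. Where the bracket is nonnegative, we may drop the factor $e^x$. Where it is negative, $x=O(\lambda^{-1/3})$, so that $b_1e^x\le b$ for large $\lambda$. In both cases the bracket times $e^x$ is at least $\lambda s(x)^2/2-b\lambda^{1/3}$. So there is a $\lambda_0>0$ such that
\begin{equation}\label{constraint}
1+\lambda\hat M(\lambda)\le b\lambda^{1/3}\hat L(\lambda),\qquad\lambda>\lambda_0 .
\end{equation}
Since $0\le Q_\lambda\le1$, we have $\hat M\ge\hat L^3/6$. Thus \eqref{constraint} implies that $\lambda^{1/3}\hat L(\lambda)$ and $\lambda\hat M(\lambda)$ are bounded. Every nondecreasing $f\ge0$ satisfies $f(1/\lambda)\le e\hat f(\lambda)$. Hence $t^{-1/3}L(t)$ and $t^{-1}M(t)$ are bounded on $(0,\infty)$.

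\subsection{Averaging over the scales}
For $0<\eta<1/6$ write $\langle f\rangle_\eta=\int_0^1f(t)\,\eta t^{\eta-1}dt$. For bounded $f$ and fixed $r>0$, a change of variable shows that
\begin{equation}\label{invariance}
\langle f(rt)\rangle_\eta-\langle f(t)\rangle_\eta\to0\qquad(\eta\downarrow0).
\end{equation}
Multiply \eqref{constraint} by $\eta\lambda^{-1-\eta}$ and integrate over $\lambda>\lambda_0$. As $L,M\le1$, we may extend the integrals of the two transforms to all $\lambda>0$, and then discard the range $t>1$, at a cost $O(\eta)$. This gives
\begin{equation}\label{averaged}
\lambda_0^{-\eta}+\Gamma(2-\eta)\,\langle t^{-1}M(t)\rangle_\eta\le b\,\Gamma(\tfrac43-\eta)\,\langle t^{-1/3}L(t)\rangle_\eta+O(\eta).
\end{equation}
Let $\Phi_\eta(z)=\langle F_t(t^{1/3}z)\rangle_\eta$. The two averages in \eqref{averaged} are $\frac12\int_0^\infty z^2\Phi_\eta dz$ and $\int_0^\infty\Phi_\eta dz$. By Helly's theorem, $\Phi_\eta$ converges pointwise to a function $\Phi$ with values in $[0,1]$, along some sequence $\eta\downarrow0$. Put
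\[
\ell=\int_0^\infty\Phi(z)dz,\qquad\ell_2=\frac12\int_0^\infty z^2\Phi(z)dz .
\]
Since $\int z^2\Phi_\eta dz$ is bounded, $\langle t^{-1/3}L(t)\rangle_\eta\to\ell$ along this sequence. By Fatou's lemma,
\begin{equation}\label{limitcost}
1+\ell_2\le b\,\Gamma(4/3)\,\ell .
\end{equation}
In particular $\ell>0$.

We next average \eqref{kernel}. By \eqref{invariance},
\[
\langle F_{rt}(t^{1/3}z)\rangle_\eta\to\Phi(r^{-1/3}z),\qquad\langle t^{-1/3}L(rt)\rangle_\eta\to r^{1/3}\ell .
\]
By \eqref{kernel}, $\int F_t^2ds=2L(t)-L(2t)$ and $\int(F_{rt}-F_t)^2ds=2L(t+rt)-L(2t)-L(2rt)$. Divide these identities by $t^{1/3}$, average, and apply Jensen's inequality and Fatou's lemma. The result is
\begin{align}
\int_0^\infty\Phi(z)^2dz&\le(2-2^{1/3})\,\ell,\label{norm0}\\
\int_0^\infty\big(\Phi(r^{-1/3}z)-\Phi(z)\big)^2dz&\le\big(2(1+r)^{1/3}-2^{1/3}-(2r)^{1/3}\big)\,\ell .\nonumber
\end{align}
As $r\to1$, the last right side is asymptotic to $\frac192^{-2/3}(r-1)^2\ell$. The difference quotients $(\Phi(r^{-1/3}z)-\Phi(z))/(r-1)$ are thus bounded in $L^2$, and they converge to $-z\Phi'(z)/3$ as distributions on $(0,\infty)$. So $\Phi$ is locally absolutely continuous there, and
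\begin{equation}\label{norm1}
\int_0^\infty z^2\Phi'(z)^2dz\le2^{-2/3}\ell .
\end{equation}

\subsection{A variational inequality}
The bounds \eqref{norm0} and \eqref{norm1} prevent $\Phi$ from resembling the step function that belongs to a threshold. To quantify this, introduce the inner product
\[
[f_1,f_2]=\int_0^\infty\big(30f_1f_2+z^2f_1'f_2'\big)dz .
\]
We have shown that
\[
[\Phi,\Phi]\le\kappa\ell,\qquad\kappa:=30(2-2^{1/3})+2^{-2/3}=22.8323\ldots
\]
Let $G(z)=1-\frac53z^2+\frac23z^5$ on $[0,1]$ and $G(z)=0$ for $z>1$. Then $G(1)=G'(1)=0$, and $30G-(z^2G')'=30-40z^2$ on $(0,1)$. For $G_u(z)=G(z/u)$, partial integration gives
\[
[G_u,G_u]=\frac{40u}3,\qquad
[G_u,\Phi]=\int_0^u\Big(30-\frac{40z^2}{u^2}\Big)\Phi(z)dz\ge30\ell-\frac{80\ell_2}{u^2} .
\]
Choose $u=216\ell/(5\kappa)$. By the Cauchy--Schwarz inequality, $[G_u,\Phi]\le(40u\kappa\ell/3)^{1/2}=24\ell$. Hence $80\ell_2\ge6\ell u^2$, that is,
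\[
6\ell_2\ge\frac{18^4}{125\,\kappa^2}\,\ell^3 .
\]
The definition of $j_0$ gives $1+\ell_2\ge j_0(6\ell_2)^{1/3}$. Inserting both inequalities in \eqref{limitcost}, we get $b\ge j_0\,18^{4/3}/(5\kappa^{2/3}\Gamma(4/3))$. Since $b>\gamma j_0$ was arbitrary, part (a) of the next theorem follows. Part (b) follows from Lemma~\ref{lem:heavy} with $p=1$ and $\omega_n=\omega$, applied along a sequence on which the cost ratios converge.

\begin{theorem}\label{thm:lower}
Let $K,h>0$ and let $\omega$ be a measurable, locally bounded rate.

{\rm(a)} With $\kappa=30(2-2^{1/3})+2^{-2/3}$,
\[
\RR(\omega)\ge\frac{18^{4/3}}{5\,\kappa^{2/3}\,\Gamma(4/3)}=1.3127\ldots>0.99\,C_1 .
\]

{\rm(b)} Suppose that $2K\Omega(x)/(hx^2)\to c\in[0,\infty]$ as $x\downarrow0$. If $c=0$ or $c=\infty$, then $\RR(\omega)=\infty$. Otherwise
\[
\RR(\omega)\ge C_1\,\frac{1+c}3\Big(\frac2c\Big)^{2/3}\ge C_1,
\]
and the last inequality is strict unless $c=2$.

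Both statements remain true if the supremum defining $\RR$ is restricted to exponential service requirements.
\end{theorem}

\begin{remark}
Part (b) applies whenever $\omega(x)/x$ has a limit in $[0,\infty]$, and so to all convex and all concave rates. In particular, among the rates $ax^p$ only the linear ones have a finite worst-case ratio, although $C_p\to1$ as $p\to\infty$. A steep power rate can be nearly optimal when it is tuned to the system, but it has no guarantee at all when it is not.
\end{remark}

\begin{remark}
Theorems~\ref{thm:linear} and \ref{thm:lower} place $\inf_\omega\RR(\omega)$ between $1.3127$ and $1.3248$. We have not closed this gap. Any rate with $\RR(\omega)<C_1$ must be such that $\Omega(x)/x^2$ has no limit at zero. The lower bounds concern rates only; they do not apply to policies that use the past to estimate the system.
\end{remark}

\section{Appendix: Two auxiliary results}
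\subsection{Proof of inequality \eqref{scalar}}\label{app:scalar}
Write $S=S_Z$. Since $1=\E Z^3=6\int_0^\infty zS(z)dz$, the constant in \eqref{airy} is $6$. So $Z$ has density $S''(z)=6zS(z)$, and $S$ is a multiple of the Airy function ${\rm Ai}(6^{1/3}z)$. It is convex and decreasing, with $S(0)=1/C_1>3/4$ and $S'(0)=-1$. Therefore $S(z)\ge3/4-z$. Substituting this in the differential equation and integrating twice, we get
\begin{equation}\label{taylor}
S(z)\ge P(z):=\tfrac34-z+\tfrac34z^3-\tfrac12z^4,\qquad z\ge0 .
\end{equation}
The function $\varphi$ is nonnegative, with $\int_0^1v\varphi(v)dv=3/20$ and $\int_0^1v^2\varphi(v)dv=1/15$. With $u=d/\theta$, Jensen's inequality gives
\[
\E\varphi(Z/u)=6u^2\int_0^1v\varphi(v)S(uv)dv\ge\frac9{10}u^2S\Big(\frac{4u}9\Big).
\]
Since $u^2=4(1-\theta)/\theta^2$, inequality \eqref{scalar} follows from
\begin{equation}\label{table}
S\Big(\frac{8\sqrt{1-\theta}}{9\theta}\Big)\ge\frac5{36}\,\theta^2(2+\theta),\qquad\frac34\le\theta\le1 .
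\end{equation}
Both sides of \eqref{table} are increasing in $\theta$. So it holds on $[\theta_1,\theta_2]$ if the left side at $\theta_1$ exceeds the right side at $\theta_2$. In the table below, $z$ is an upper bound for $8\sqrt{1-\theta_1}/(9\theta_1)$, so that by \eqref{taylor} the left side at $\theta_1$ is at least $P(z)$.
\[
\begin{array}{c|c|c|c}
[\theta_1,\theta_2]&z&P(z)&\frac5{36}\theta_2^2(2+\theta_2)\\[2pt]\hline
[0.75,\,0.80]&0.593&>0.251&<0.249\\
{[0.80,\,0.88]}&0.500&>0.312&<0.310\\
{[0.88,\,1.00]}&0.350&>0.424&<0.417
\end{array}
\]
This proves \eqref{table}.

\subsection{Complete monotonicity in the arrival rate}\label{app:cm}
Recall that a Bernstein function is a nonnegative function on $(0,\infty)$ with a completely monotone derivative. We use three standard facts \cite[Chapters 1 and 3]{SSV}. If $f$ is a Bernstein function, then $e^{-f}$ is completely monotone. Complete monotonicity is preserved under pointwise limits. A completely monotone function that is bounded by one is the Laplace transform of a sub-probability measure on $[0,\infty)$.

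Let $r=\lambda R_\lambda/Q_\lambda$. By \eqref{string},
\[
\frac{Q_\lambda(x')}{Q_\lambda(x)}=\exp\Big(-\int_x^{x'}r\,dm\Big),\qquad r'=r^2m'-\lambda s' .
\]
As $Q_\lambda$ is nonincreasing, $0\le r(x)\le\lambda e^{-x}$. Let $r_N$ solve the same Riccati equation backwards on $[0,N]$, with $r_N(N)=0$. By comparison $0\le r_N\le r$. The difference $r-r_N$ has derivative $(r^2-r_N^2)m'\ge0$, so it is at most $\lambda e^{-N}$.

The solution $r_N$ is smooth in the parameter $\lambda$. For $n\ge1$, the function $y_n=(-1)^{n-1}\partial_\lambda^nr_N$ satisfies $y_n(N)=0$ and
\[
-y_n'+2r_Nm'y_n=1_{\{n=1\}}s'+m'\sum_{j=1}^{n-1}\binom njy_jy_{n-j}.
\]
By induction on $n$, the right side is nonnegative, and hence so is $y_n$. Thus $\int_x^{x'}r_Ndm$ is a Bernstein function of $\lambda$ for $N\ge x'$. Letting $N\to\infty$ shows that $Q_\lambda(x')/Q_\lambda(x)$ is completely monotone in $\lambda$. It is bounded by one, which gives the representation used in Section~\ref{sec:general}.

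\end{document}
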